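\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\spl}{\operatorname{sp}}

\begin{document}
\title[Splitting bounds for the tensor nuclear norm]{The Exact Exponential Rate of Recursive Splitting Bounds for the Real Tensor Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu bounded the nuclear norm of a real tensor from above by slicing it along the singular vectors of a flattening and adding up matrix nuclear norms. For an $n\times\dots\times n$ tensor of order $N$, this overestimates by a factor of at most $n^{(N-2)/2}$. We consider all bounds obtained by splitting a tensor recursively into matrices, one mode at a time, with arbitrary linear maps that sum to the identity. The best such bound has a worst case factor between $c\lambda(n)^{N-2}/(N^4n^2\ln^2n)$ and $\lambda(n)^{N-2}$, where $\lambda(n)<\sqrt n$ is the projection constant of Euclidean $n$-space. Thus, for fixed $n\geq2$ and $N\to\infty$, the optimal loss per mode is exactly $\lambda(n)$. For orthogonal splittings and fixed $N\geq3$, the worst case factor has exact order $n^{(N-2)/2}$. A weaker exponential lower bound holds for expansions in arbitrary tight frames of rank one tensors.
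\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The nuclear norm of a tensor is NP-hard to compute \cite{friedland-lim}, so it is often estimated through nuclear norms of matrices. Hu \cite{hu} enclosed it in a computable interval. The lower end is the nuclear norm of a flattening. The upper end is found by slicing the tensor along the singular vectors of a flattening and summing the nuclear norms of the slices. In higher orders the slicing is repeated until only matrices remain. For an $n\times\dots\times n$ tensor of order $N$, the two ends differ by a factor of at most $n^{(N-2)/2}$.

The upper end leaves much room for choice. Li \cite{li} allowed any partition produced by successive cuts, and Chen and Li \cite{chen-li} allowed arbitrary partitions into subtensors. Kong, Li and Wang \cite{kong-li-wang} derived upper bounds from the orthogonal rank. Repeated slicing along singular vectors is also the TTr1 decomposition of Batselier, Liu and Wong \cite{batselier}. One could go further by optimizing the bases, choosing them afresh in each piece, returning to a mode many times, or using oblique and overcomplete systems. We call any such procedure a \emph{splitting}; the definition is in Section~\ref{sec:split}.

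This article determines how much these choices can gain. Let $\lambda(n)$ be the projection constant of Euclidean $n$-space, so that $\lambda(2)=4/\pi$, $\lambda(3)=3/2$ and $\lambda(n)\sim\sqrt{2n/\pi}$. A classical averaging argument lowers Hu's factor from $\sqrt n$ to $\lambda(n)$ per mode. Our main result is that \emph{no splitting does better, up to a factor polynomial in $N$ and $n$} (Theorem~\ref{thm:main}). This holds even for tensors whose flattenings give the nuclear norm within a factor of $2$.

For a fixed order the polynomial factor matters. We remove it when the splitting is orthogonal and the two largest dimensions are equal (Theorem~\ref{thm:orth}). In particular, every orthogonal splitting of a suitable $n\times n\times n$ tensor of rank $O(n)$ overestimates its nuclear norm by a factor of at least $c\sqrt n$. For non-orthogonal splittings in a fixed order we do not determine the exact exponent of $n$.

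These are unconditional limits on a class of bounds, and they hold however much time is spent on finding the splitting. They differ in kind from the conditional computational lower bounds of Tang, Han and Zhang \cite{tang-han-zhang}. For fixed $N$, the semidefinite programs of He, Hu, Jiang and Li \cite{he-hu-jiang-li} achieve the factor $O((n/\ln n)^{(N-2)/2})$; see \cite{bernasconi-malavolta,chen-zhang-jiang} for recent algorithmic work. By Theorem~\ref{thm:orth}, no orthogonal splitting can match that guarantee.

Several ideas in the proofs have older sources. Stopping a multi-round local procedure halfway goes back to Bennett et al.\ \cite{bennett}, and we carry this out with a separately convex function, in the manner of Burkholder \cite{burkholder}. The slightly overcomplete random systems of Section~\ref{sec:orth} are suggested by Kashin's theorem \cite{kashin}.

Sections~\ref{sec:nuclear} and \ref{sec:split} contain the definitions. General splittings are treated in Section~\ref{sec:bound} and orthogonal ones in Section~\ref{sec:orth}. Section~\ref{sec:general} deals with expansions that are not recursive.

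\section{Tensor Nuclear Norm}\label{sec:nuclear}
Throughout, $N\geq3$ and $2\leq I_1\leq\dots\leq I_N$. The space $\R^{I_1\times\dots\times I_N}$ carries the entrywise inner product and its norm $\|\cdot\|_{\HS}$. A \emph{unit rank one tensor} is a product $\mathbf x_1\otimes\dots\otimes\mathbf x_N$ of unit vectors. The spectral norm $\|\mathcal A\|$ is the largest inner product of $\mathcal A$ with such a tensor. Its dual is the nuclear norm
\[
\|\mathcal A\|_\ast=\min\Big\{\sum_s|t_s| : \mathcal A=\sum_st_s\mathcal E_s,\ \mathcal E_s\text{ unit rank one tensors}\Big\}.
\]
We also write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The flattening $A_{(j)}$ of $\mathcal A$ in mode $j$ satisfies \cite{hu}
\begin{equation}\label{chain}
\|\mathcal A\|\leq\|\mathcal A\|_{\HS}\leq\|A_{(j)}\|_\ast\leq\|\mathcal A\|_\ast.
\end{equation}

For $\mathbf u$ uniform on the unit sphere of $\R^n$, put
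\[
\lambda(n):=n\,\E|u_1|=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)},\qquad \Lambda:=\prod_{j=1}^{N-2}\lambda(I_j).
\]
The number $\lambda(n)$ is the projection constant of Euclidean $n$-space \cite{grunbaum,rutovitz}. For $n\geq2$ we have $1<\sqrt{2n/\pi}\leq\lambda(n)<\sqrt n$.

We use three standard facts, for which see \cite{blm,ledoux-talagrand}.
\begin{enumerate}
\item[(F1)] For $0<\varepsilon\leq1$, any subset of the unit ball of a $k$-dimensional normed space contains an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points.
\item[(F2)] A $K$-Lipschitz function $f$ of a standard Gaussian vector has $\Prob(f<\E f-t)\leq e^{-t^2/(2K^2)}$ and variance at most $K^2$. If $f$ is a seminorm, its least Lipschitz constant is at most $\sqrt{\pi/2}\,\E f$, so $\E f^2\leq3(\E f)^2$.
\item[(F3)] An $m_1\times\dots\times m_k$ tensor $\mathcal G$ with independent standard Gaussian entries has $\E\|\mathcal G\|\leq\sum_j\sqrt{m_j}$. This follows from the Sudakov--Fernique inequality, since $1-\prod_jt_j\leq\sum_j(1-t_j)$ for $t_j\in[-1,1]$.
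\end{enumerate}

The following lemma is a discretized form of the usual iterated Khintchine inequality.

\begin{lemma}[Rank One Measurements]\label{lem:measure}
Let $n_1,\dots,n_N\geq2$, $V_0=\prod_jn_j$, $\mu=\prod_j(\lambda(n_j)/n_j)$ and $r=64V_0^2$. There are unit rank one tensors $\mathcal U_1,\dots,\mathcal U_r\in\R^{n_1\times\dots\times n_N}$ such that
\[
\frac1r\sum_{a=1}^r|\langle\mathcal Y,\mathcal U_a\rangle|\geq\frac\mu2\|\mathcal Y\|_{\HS}\quad\text{for all }\mathcal Y.
\]
\end{lemma}

\begin{proof}
Let $\mathcal U=\mathbf u_1\otimes\mathcal U'$ be a product of independent uniform unit vectors, and let $\mathcal Y_i$ be the slices of $\mathcal Y$ in mode $1$. Integrating over $\mathbf u_1$ and applying Jensen's inequality gives
\[
\E|\langle\mathcal Y,\mathcal U\rangle|=\frac{\lambda(n_1)}{n_1}\,\E\Big(\sum_i\langle\mathcal Y_i,\mathcal U'\rangle^2\Big)^{1/2}\geq\frac{\lambda(n_1)}{n_1}\Big(\sum_i\big(\E|\langle\mathcal Y_i,\mathcal U'\rangle|\big)^2\Big)^{1/2}.
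\]
By induction on the order, $\E|\langle\mathcal Y,\mathcal U\rangle|\geq\mu\|\mathcal Y\|_{\HS}$.

Take independent copies $\mathcal U_a$ of $\mathcal U$ and independent random signs $\epsilon_a$. By symmetrization and the contraction principle \cite[Theorem 4.12]{ledoux-talagrand},
\[
\E\sup_{\|\mathcal Y\|_{\HS}\leq1}\Big|\frac1r\sum_a|\langle\mathcal Y,\mathcal U_a\rangle|-\E|\langle\mathcal Y,\mathcal U\rangle|\Big|\leq\frac4r\,\E\Big\|\sum_a\epsilon_a\mathcal U_a\Big\|_{\HS}\leq\frac4{\sqrt r}=\frac1{2V_0}\leq\frac\mu2.
\]
Some outcome therefore has the required property.
\end{proof}

\section{Splittings}\label{sec:split}
Let $K_1,\dots,K_k$ be any $I_j\times I_j$ matrices whose sum is the identity. Applying each of them to a tensor $\mathcal B$ in mode $j$ produces $k$ tensors whose sum is $\mathcal B$. We call this a \emph{split} of $\mathcal B$.

A \emph{splitting} of $\mathcal A$ is a finite rooted tree of tensors with the following properties. The root is $\mathcal A$. The children of each inner node form a split of it. Each leaf has the form $\mathbf x_1\otimes\dots\otimes\mathbf x_{N-2}\otimes Z$, up to the order of the modes, with unit vectors $\mathbf x_j$ and a matrix $Z$. The mode and the matrices $K_i$ may vary from node to node and may depend on $\mathcal A$ in any way.

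The nuclear norm of a leaf is $\|Z\|_\ast$, and the \emph{cost} of the splitting is the sum of these numbers. We denote the infimum of all costs by $\spl(\mathcal A)$.

Every node has the form $(M_1\otimes\dots\otimes M_N)\mathcal A$, and we call the $M_j$ its \emph{labels}. The labels of the root are identity matrices, and a split in mode $j$ replaces $M_j$ by the matrices $K_iM_j$, whose sum is $M_j$. The splitting is \emph{orthogonal} if all labels are orthogonal projections. Let $\spl_\perp(\mathcal A)$ be the infimum of the costs of orthogonal splittings. By the triangle inequality,
\[
\|\mathcal A\|_\ast\leq\spl(\mathcal A)\leq\spl_\perp(\mathcal A).
\]

Hu's upper bound is the cost of an orthogonal splitting, with $K_i=\mathbf x_i\mathbf x_i^{\mathsf T}$ for a basis of left singular vectors of a flattening. The sum of the TTr1 singular values \cite{batselier} and Li's bound for a regular partition into matrices \cite{li} are also of this kind. Any pair of dual frames gives a split $K_i=\mathbf y_i\mathbf x_i^{\mathsf T}$, which is in general not orthogonal.

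\begin{lemma}[Refinement]\label{lem:refine}
Every splitting can be extended, at the same cost, so that all labels of all leaves have rank at most one. An orthogonal splitting has an orthogonal extension of this kind.
\end{lemma}

\begin{proof}
At a nonzero leaf $\mathbf x_1\otimes\dots\otimes\mathbf x_{N-2}\otimes Z$, choose orthonormal bases of the modes that contain, respectively, the vectors $\mathbf x_j$ and the left and right singular vectors for the nonzero singular values of $Z$. At a zero leaf any bases will do. Split in each mode in turn by the projections onto the basis vectors. The new nonzero leaves are the terms of the singular value decomposition, so the cost is unchanged. In the orthogonal case the prescribed vectors lie in the ranges of the labels, and we choose each basis to include a basis of that range.
\end{proof}

\section{Bounds from General Splittings}\label{sec:bound}
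We begin with the positive direction, which is the averaging argument behind projection constants.

\begin{proposition}[Upper Bound]\label{prop:upper}
Every $\mathcal A\in\R^{I_1\times\dots\times I_N}$ satisfies $\spl_\perp(\mathcal A)\leq\Lambda\|\mathcal A\|_\ast$.
\end{proposition}

\begin{proof}
Slice the first $N-2$ modes along independent, uniformly random orthonormal bases. The expected cost is a seminorm of $\mathcal A$. On every unit rank one tensor it equals $\prod_{j\leq N-2}\lambda(I_j)=\Lambda$.
\end{proof}

Singular vectors can do worse. The tensor $\sum_{i=1}^n\mathbf e_i^{\otimes N}$ has nuclear norm $n$. If a Hadamard matrix of order $n$ exists, its normalized columns are admissible singular vectors at every step, and the resulting cost is $n\cdot n^{(N-2)/2}$.

For the lower bound we examine a splitting at an intermediate stage. Let $M=M_1\otimes\dots\otimes M_N$ have singular values $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, and let $\|M\|_\ast$ be their sum. We call $M$ \emph{$d$-balanced} if
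\[
\beta(M):=\sigma_1(M)+\dots+\sigma_d(M)-\tfrac12\|M\|_\ast=0.
\]
For a general matrix this condition allows $\sigma_d$ to be tiny. The product structure prevents that.

\begin{lemma}[Balanced Products]\label{lem:balanced}
If each $M_j$ has at most $n$ columns and $M$ is $d$-balanced, then $\sigma_d(M)\geq\|M\|_\ast/(4dNn)$.
\end{lemma}

\begin{proof}
We may assume that $\|M_j\|_\ast=1$ for all $j$. The singular values of $M_j$ then form a probability distribution $p_j$ on at most $n$ points, and those of $M$ form the product distribution $p$. Let $S$ consist of $d$ points of largest mass, so that $p(S)=1/2$.

Let $X,X'$ be independent with law $p$. Let $X^k$ take its first $k$ coordinates from $X'$ and the others from $X$. With probability $1/4$ we have $X^0\in S$ and $X^N\notin S$. In that case $X^{k-1}\in S$ and $X^k\notin S$ for some $k$. If $x\in S$ and $y\notin S$ differ only in coordinate $k$, then
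\[
\Prob(X^{k-1}=x,\ X^k=y)=p(y)\,p_k(x_k)\leq\sigma_d(M).
\]
There are at most $dNn$ such triples $(x,y,k)$, so $1/4\leq dNn\,\sigma_d(M)$.
\end{proof}

For $n_j\leq I_j$ we regard $\R^{n_1\times\dots\times n_N}$ as a subspace of $\R^{I_1\times\dots\times I_N}$ by padding with zeros.

\begin{lemma}[Stopping]\label{lem:stop}
Let $\mathcal A\in\R^{n_1\times\dots\times n_N}$, $V_0=\prod_jn_j$, $1\leq d<V_0/2$ and $\theta>0$. Suppose that $\|M\mathcal A\|_\ast\geq\theta\|M\|_\ast$ for every $d$-balanced product $M$ of $I_j\times n_j$ matrices. Then $\spl(\mathcal A)\geq\theta V_0$ in $\R^{I_1\times\dots\times I_N}$.
\end{lemma}

\begin{proof}
Put $f=\|M\mathcal A\|_\ast$ and $g=\theta\|M\|_\ast$, and define
\[
\Phi(M_1,\dots,M_N):=\begin{cases}\max\{f,g\}&\text{if }\beta(M)<0,\\ f&\text{if }\beta(M)\geq0.\end{cases}
\]
We claim that $\Phi$ is convex in each $M_j$ separately. Let $M_j$ move affinely with $t\in[0,1]$, the other factors being fixed. Then $f$ and $g$ are convex in $t$, and $\beta$ is continuous. Let $h$ be the affine function that agrees with $\Phi$ at $0$ and $1$. Since $f\leq\Phi$, we have $f\leq h$ on $[0,1]$.

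Now let $(a,b)$ be a component of $\{t\in(0,1):\beta<0\}$. At each of $a$ and $b$ there are two possibilities. If $\beta=0$ there, then $g\leq f\leq h$ by hypothesis. Otherwise the point is $0$ or $1$ and $\beta<0$ there, so $g\leq\Phi=h$. By convexity, $g\leq h$ on $(a,b)$. Hence $\Phi\leq h$ on $[0,1]$, which proves the claim.

The function $\Phi$ is also positively homogeneous in each factor, and so it is subadditive in each factor. Take a splitting refined as in Lemma~\ref{lem:refine}, and restrict each label $M_j$ to its first $n_j$ columns. The value of $\Phi$ at the root is at most the sum of its values at the leaves. At the root, $\beta=d-V_0/2<0$, so $\Phi\geq\theta V_0$. At a leaf, $M$ has rank at most one, so $\beta\geq0$ and $\Phi$ is the nuclear norm of that leaf.
\end{proof}

It remains to find a tensor of small nuclear norm that no balanced product nearly annihilates. Cauchy coefficients provide one.

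\begin{lemma}[A Cauchy Tensor]\label{lem:cauchy}
In the notation of Lemma~\ref{lem:measure}, let $\xi_1,\dots,\xi_r$ be independent standard Cauchy variables, and put
\[
L=4(1+\ln4r),\qquad\mathcal A=3L\,\mathcal U_1+\frac1r\sum_{a=1}^r\xi_a\mathcal U_a.
\]
\begin{enumerate}
\item[(i)] With probability at least $1/2$, we have $\|\mathcal A\|_\ast\leq4L$ and $\|\mathcal A\|\geq2L$.
\item[(ii)] Every fixed orthogonal projection $P$ of rank $d\geq1$ on $\R^{n_1\times\dots\times n_N}$ satisfies
\[
\Prob\big(\|P\mathcal A\|_{\HS}\leq\mu/6\big)\leq3^{-d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Prob(|\xi_a|>t)\leq1/t$, we have $\Prob(\max_a|\xi_a|>4r)\leq1/4$ and $\E\min\{|\xi_a|,4r\}\leq L/4$. By Markov's inequality, $r^{-1}\sum_a|\xi_a|\leq L$ with probability at least $1/2$. This gives (i).

By Lemma~\ref{lem:measure},
\[
\big|\E e^{i\langle\mathcal Y,\mathcal A\rangle}\big|=\exp\Big(-\frac1r\sum_a|\langle\mathcal Y,\mathcal U_a\rangle|\Big)\leq e^{-\mu\|\mathcal Y\|_{\HS}/2}.
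\]
Let $v_d=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball of $\R^d$. By Fourier inversion, $P\mathcal A$ has a density on the range of $P$ that is bounded by
\[
(2\pi)^{-d}\int_{\R^d}e^{-\mu\|\mathbf y\|/2}\,d\mathbf y=d!\,v_d\,(\pi\mu)^{-d}.
\]
The ball of radius $\mu/6$ thus has probability at most $6^{-d}d!/\Gamma(d/2+1)^2$. The duplication formula gives $d!\leq2^d\,\Gamma(d/2+1)^2$, and (ii) follows.
\end{proof}

We can now prove the main result.

\begin{theorem}[The Optimal Factor]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $N\geq3$, $2\leq I_1\leq\dots\leq I_N$ and $n=I_{N-2}$. Every $\mathcal A\in\R^{I_1\times\dots\times I_N}$ satisfies $\spl(\mathcal A)\leq\Lambda\|\mathcal A\|_\ast$, and some nonzero $\mathcal A$ satisfies
\[
\spl(\mathcal A)\geq\frac{c\,\Lambda}{N^4n^2\ln^2n}\,\|\mathcal A\|_\ast\qquad\text{and}\qquad\|\mathcal A\|_\ast\leq2\|A_{(j)}\|_\ast\ \text{ for all }j.
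\]
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:upper}. For the second, let $n_j=\min\{I_j,n\}$ and keep the notation $V_0,\mu,L$ of the lemmas. Note that $1/V_0\leq\mu\leq1$. Put
\[
\varepsilon=\frac1{384LN^2nV_0^2},\qquad d=1+\big\lceil Nn^2\ln(3/\varepsilon)\big\rceil,\qquad\delta=\frac1{4dNn}.
\]
As $V_0\leq n^N$, we have $L=O(N\ln n)$ and $d=O(N^2n^2\ln n)$, with absolute constants. If $2d\geq V_0$, then $\Lambda\leq V_0\leq2d$, and a rank one tensor satisfies the assertion for small $c$. So assume that $2d<V_0$. Then
\begin{equation}\label{eps}
4LN\varepsilon\leq\delta\mu/24\qquad\text{and}\qquad N\varepsilon\leq\delta/2.
\end{equation}

For each $j$, take an $\varepsilon$-net, in the nuclear norm, of the nuclear norm unit ball of $n_j\times n_j$ matrices. By (F1), we can arrange that there are at most $(3/\varepsilon)^{Nn^2}\leq e^{d-1}$ products $M'$ of net points. For each of them, fix the projection $P_{M'}$ onto the span of $d$ leading right singular vectors. Since $e^{d-1}3^{-d}<1/2$, some outcome $\mathcal A$ in Lemma~\ref{lem:cauchy} satisfies the inequalities in (i) and has $\|P_{M'}\mathcal A\|_{\HS}>\mu/6$ for all $M'$. By \eqref{chain}, it has $\|\mathcal A\|_\ast\leq2\|A_{(j)}\|_\ast$ for all $j$.

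Let $M$ be a nonzero $d$-balanced product of $I_j\times n_j$ matrices, normalized so that every $\|M_j\|_\ast=1$. Replacing $M_j$ by $(M_j^{\mathsf T}M_j)^{1/2}$ changes neither the singular values of $M$ nor $\|M\mathcal A\|_{\HS}$. After this replacement, some $M'$ has $\|M-M'\|\leq N\varepsilon$. Lemma~\ref{lem:balanced} and \eqref{eps} give $\sigma_d(M')\geq\delta/2$, and so
\[
\|M\mathcal A\|_{\HS}\geq\sigma_d(M')\|P_{M'}\mathcal A\|_{\HS}-N\varepsilon\|\mathcal A\|_{\HS}\geq\frac{\delta\mu}{12}-4LN\varepsilon\geq\frac{\delta\mu}{24}.
\]
By \eqref{chain}, Lemma~\ref{lem:stop} applies with $\theta=\delta\mu/24$. Since $\mu V_0=\Lambda\,\lambda(n)^2\geq2n\Lambda/\pi$, we obtain
\[
\frac{\spl(\mathcal A)}{\|\mathcal A\|_\ast}\geq\frac{\delta\mu V_0}{96L}\geq\frac{\Lambda}{192\pi\,dNL}.
\]
The estimates for $d$ and $L$ complete the proof.
\end{proof}

\begin{corollary}[The Rate]\label{cor:rate}
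For every fixed $n\geq2$,
\[
\lim_{N\to\infty}\ \sup_{0\neq\mathcal A\in(\R^n)^{\otimes N}}\Big(\frac{\spl(\mathcal A)}{\|\mathcal A\|_\ast}\Big)^{1/N}=\lambda(n),
\]
and the same holds with $\spl_\perp$ in place of $\spl$.
\end{corollary}

For $2\times\dots\times2$ tensors, for example, the loss of $\sqrt2$ per mode in Hu's bound can be lowered to $4/\pi$ by splittings, and no further.

\section{Bounds from Orthogonal Splittings}\label{sec:orth}
We now keep $N$ fixed. In this section and the next, $J=I_N$ and $V=I_1\cdots I_N$.

A \emph{block} is a subspace $W=W_1\otimes\dots\otimes W_N$ with $W_j\subseteq\R^{I_j}$, and $P_W$ is the orthogonal projection onto it. Each node of an orthogonal splitting is $P_W\mathcal A$, where $W_j$ is the range of its label $M_j$. The first lemma lets us work with blocks that are not too small, even when the splitting peels off thin pieces one at a time.

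\begin{lemma}[Grouping]\label{lem:group}
Let $1<\ell\leq V$. For every orthogonal splitting of $\mathcal A$, there are at least $V/(4\ell)$ mutually orthogonal blocks $U$, each of dimension at least $\ell/N$, such that $\sum_U\|P_U\mathcal A\|_\ast$ is at most the cost of the splitting.
\end{lemma}

\begin{proof}
Orthogonal projections whose sum is an orthogonal projection have mutually orthogonal ranges. So, after applying Lemma~\ref{lem:refine} and discarding blocks of dimension zero, we may assume that every inner node has exactly two children. The leaves are lines spanned by unit rank one tensors $\mathcal E_s$. These form an orthonormal basis, and the cost is $\sum_s|\langle\mathcal A,\mathcal E_s\rangle|$.

Call a node large if its block has dimension at least $\ell$, and small otherwise. Suppose that $b$ large nodes have no large child. Each of them has dimension less than $2\ell$, and the leaves below it form one group. Exactly $b-1$ nodes have two large children. The nodes with exactly one large child therefore form at most $2b-1$ descending paths.

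Go down each path and collect the leaves below the small children, one child at a time. Close a group as soon as it has at least $\ell$ leaves. It then has fewer than $2\ell$ leaves, and fewer than $\ell$ leaves are left over on each path. If there are $q\geq b$ groups in all, then $V\leq2\ell q+\ell(2b-1)\leq4\ell q$.

Each group spans an orthogonal difference $W\ominus W'$ of two blocks with $W_j'\subseteq W_j$, where all $W_j'=0$ for groups of the first kind. We have
\[
W\ominus W'=\bigoplus_{j=1}^NW_1'\otimes\dots\otimes W_{j-1}'\otimes(W_j\ominus W_j')\otimes W_{j+1}\otimes\dots\otimes W_N,
\]
and one summand $U$ has dimension at least $\ell/N$. Now $P_U\mathcal A=\sum_s\langle\mathcal A,\mathcal E_s\rangle P_U\mathcal E_s$, with $s$ running over the group. Each $P_U\mathcal E_s$ has rank at most one and norm at most one. Thus $\|P_U\mathcal A\|_\ast$ is at most the share of the cost carried by that group.
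\end{proof}

\begin{lemma}[A Fixed Block]\label{lem:mean}
Let $m=m_1\cdots m_N$ and $r\leq m/\max_jm_j$. Let $\mathbf h_{aj}\in\R^{m_j}$ be independent standard Gaussian vectors, and let $\mathcal T=\sum_{a=1}^r\mathbf h_{a1}\otimes\dots\otimes\mathbf h_{aN}$. Then $\E\|\mathcal T\|_\ast\geq\gamma r\sqrt m$, where $\gamma=2^{1-N}/(3N)$.
\end{lemma}

\begin{proof}
We may assume that $m_1$ is the largest $m_j$. Put $k=m/m_1\geq r$, and let $X$ be the $k\times r$ matrix with columns $\mathbf h_{a2}\otimes\dots\otimes\mathbf h_{aN}$. Its singular values satisfy $\E\sum_i\sigma_i^2=rk$ and
\[
\E\sum_i\sigma_i^4=r\prod_{j\geq2}m_j(m_j+2)+r(r-1)k\leq4^{N-1}rk^2.
\]
H\"older's inequality $\E\sum\sigma_i^2\leq(\E\sum\sigma_i)^{2/3}(\E\sum\sigma_i^4)^{1/3}$ gives $\E\|X\|_\ast\geq2^{1-N}r\sqrt k$.

Condition on $X$ and write $X=O(X^{\mathsf T}X)^{1/2}$, where $O$ has orthonormal columns. We may realize the matrix $[\mathbf h_{11},\dots,\mathbf h_{r1}]$ as $G_{(1)}O$ for a standard Gaussian $m_1\times\dots\times m_N$ tensor $\mathcal G$. Then $T_{(1)}=G_{(1)}OX^{\mathsf T}$. By duality, the Cauchy--Schwarz inequality, (F2) and (F3),
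\[
m_1\|X\|_\ast=\E_{\mathcal G}\langle\mathcal G,\mathcal T\rangle\leq3\,\E\|\mathcal G\|\cdot\E_{\mathcal G}\|\mathcal T\|_\ast\leq3N\sqrt{m_1}\,\E_{\mathcal G}\|\mathcal T\|_\ast.
\]
Averaging over $X$ proves the lemma.
\end{proof}

The blocks of a splitting depend on the tensor, so this estimate must be made uniform. We do so one mode at a time, beginning with the mode in which the block is widest.

\begin{proposition}[All Blocks]\label{prop:blocks}
There is an integer $C_N$, depending only on $N$, such that for $r=C_NJ$ some rank one tensors $\mathcal G_1,\dots,\mathcal G_r$ and their sum $\mathcal A$ have the following properties.
\begin{enumerate}
\item[(i)] $\sum_a\|\mathcal G_a\|_{\HS}^2\leq2rV$.
\item[(ii)] If a block $W$ of dimension $m\geq rJ$ has $\sum_a\|P_W\mathcal G_a\|_{\HS}^2\leq16Nrm$, then $\|P_W\mathcal A\|_\ast\geq\gamma r\sqrt m/4$.
\end{enumerate}
\end{proposition}

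\begin{proof}
Let $G_1,\dots,G_N$ be independent standard Gaussian matrices of sizes $I_j\times r$, and let $\mathcal G_a$ be the tensor product of their $a$th columns. By Markov's inequality, (i) holds with probability at least $1/2$. By (F2) and (F3),
\begin{equation}\label{opnorm}
\|G_j\|\leq3\sqrt r\quad\text{for all }j
\end{equation}
except with probability at most $Ne^{-r/2}$, which is below $1/8$ for large $C_N$.

\emph{Truncation.} Put $R=52N/\gamma$ and $\varepsilon=\gamma/(12NR^{N-1})$. Fix dimensions $m_j\leq I_j$ with product $m\geq rJ$. Let $\tau_j$ be the nearest point map onto the ball of radius $R\sqrt{m_j}$ about the origin of $\R^{m_j}$. For $m_j\times r$ matrices $H_j$ with columns $\mathbf h_{aj}$, define
\[
F^\circ=\frac1{r\sqrt m}\Big\|\sum_a\bigotimes_j\mathbf h_{aj}\Big\|_\ast,\qquad F=\frac1{r\sqrt m}\Big\|\sum_a\bigotimes_j\tau_j(\mathbf h_{aj})\Big\|_\ast.
\]
Each $\tau_j$ is $1$-Lipschitz. By the triangle and Cauchy--Schwarz inequalities,
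\begin{equation}\label{lip}
F\text{ is Lipschitz in }H_j\text{, for }\|\cdot\|_{\HS}\text{, with constant }R^{N-1}/\sqrt{rm_j}.
\end{equation}
Put $S=\sum_j\|H_j\|_{\HS}^2/(rm_j)$ and $Q=(rm)^{-1}\sum_a\prod_j\|\mathbf h_{aj}\|^2$. The truncation changes at most $rS/R^2$ terms and multiplies each by a number in $[0,1]$. Another use of Cauchy--Schwarz gives
\begin{equation}\label{trunc}
|F-F^\circ|\leq\sqrt{SQ}/R.
\end{equation}
For independent standard Gaussian $H_j$ we have $\E S=N$ and $\E Q=1$. By Lemma~\ref{lem:mean}, the Gaussian mean $\bar F$ of $F$ is therefore at least $\gamma-\sqrt N/R$.

\emph{Concentration.} For each $j$, take an $\varepsilon$-net, in the spectral norm, of the $I_j\times m_j$ matrices with orthonormal columns. By (F1) it needs at most $(3/\varepsilon)^{Jm_j}$ points. Evaluate $F$ at $H_j=B_j^{\mathsf T}G_j$ for net points $B_j$. For this step, number the modes so that $m_1\geq\dots\geq m_N$.

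Let $F_k$ be the result of integrating $F$ over $G_1,\dots,G_k$, so that $F_0=F$ and $F_N=\bar F$. The law of $B_j^{\mathsf T}G_j$ does not depend on $B_j$. Hence $F_{k-1}-F_k$ involves only the net points $B_k,\dots,B_N$, for which there are at most $(3/\varepsilon)^{NJm_k}$ choices. For each choice, \eqref{lip} and (F2), applied to $G_k$, give
\[
\Prob\Big(F_{k-1}<F_k-\frac\gamma{4N}\Big)\leq\exp\Big(-\frac{\gamma^2C_NJm_k}{32N^2R^{2N-2}}\Big).
\]
Sum over these choices, over $k$, and over the at most $J^N\leq e^{NJ}$ vectors $(m_j)$. If $C_N$ is large enough in terms of $N$, the total is below $1/8$. So there is an outcome for which (i) and \eqref{opnorm} hold, and $F\geq\bar F-\gamma/4$ for all admissible dimensions and all net points.

\emph{Arbitrary blocks.} Let $W$ be as in (ii), let the columns of $B_j$ be an orthonormal basis of $W_j$, and put $H_j=B_j^{\mathsf T}G_j$. Then $\|P_W\mathcal A\|_\ast=r\sqrt m\,F^\circ$. Moving $B_j$ to a nearest net point changes $H_j$ by at most $3\varepsilon\sqrt{rm_j}$ in $\|\cdot\|_{\HS}$. By \eqref{lip}, these moves change $F$ by at most $3N\varepsilon R^{N-1}=\gamma/4$ in total. Finally, $S\leq9N$ by \eqref{opnorm}, and $Q\leq16N$ by hypothesis. Thus \eqref{trunc} gives
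\[
F^\circ\geq\gamma-\frac{\sqrt N}R-\frac\gamma4-\frac\gamma4-\frac{12N}R\geq\frac\gamma4.\qedhere
\]
\end{proof}

\begin{theorem}[Fixed Order]\label{thm:orth}
For every $N\geq3$ there are $c_N,C_N>0$ such that, whenever $2\leq I_1\leq\dots\leq I_N$, some nonzero $\mathcal A\in\R^{I_1\times\dots\times I_N}$ of rank at most $C_NI_N$ satisfies
\[
\spl_\perp(\mathcal A)\geq c_N\sqrt{\frac{I_1\cdots I_{N-1}}{I_N}}\ \|\mathcal A\|_\ast.
\]
In particular, if $I_{N-1}=I_N$, the supremum of $\spl_\perp(\mathcal A)/\|\mathcal A\|_\ast$ lies between $c_N\sqrt{I_1\cdots I_{N-2}}$ and $\sqrt{I_1\cdots I_{N-2}}$.
\end{theorem}

\begin{proof}
The square root in the displayed bound equals $\sqrt V/J$. Let $r=C_NJ$ and $\ell=NrJ$. If $\ell>V$, then $\sqrt V/J\leq\sqrt{NC_N}$, and a rank one tensor will do.

Otherwise take $\mathcal A$ from Proposition~\ref{prop:blocks}. By (i), $\|\mathcal A\|_\ast\leq\sum_a\|\mathcal G_a\|_{\HS}\leq r\sqrt{2V}$. For any orthogonal splitting, Lemma~\ref{lem:group} gives $q\geq V/(4\ell)$ mutually orthogonal blocks $U$ of dimension at least $rJ$. By (i) and orthogonality, at least half of them satisfy
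\[
\sum_a\|P_U\mathcal G_a\|_{\HS}^2\leq4rV/q\leq16r\ell\leq16Nr\dim U.
\]
By (ii), the cost is at least
\[
\frac V{8\ell}\cdot\frac\gamma4\,r\sqrt{rJ}\geq\frac\gamma{32N\sqrt{2C_N}}\cdot\frac{\sqrt V}J\,\|\mathcal A\|_\ast.
\]
The upper bound in the last assertion follows from Proposition~\ref{prop:upper}.
\end{proof}

\section{Generalization}\label{sec:general}
Some upper bounds are not recursive. A \emph{rank one tight frame} is a finite family of unit rank one tensors $\mathcal E_s$ with weights $w_s>0$ such that $\mathcal B=\sum_sw_s\langle\mathcal B,\mathcal E_s\rangle\mathcal E_s$ for all $\mathcal B$. It gives the bound $\|\mathcal A\|_\ast\leq\sum_sw_s|\langle\mathcal A,\mathcal E_s\rangle|$. All orthonormal bases of rank one tensors are included. So is the bound from an arbitrary partition into matrices \cite{chen-li}, by taking a full singular value decomposition of each piece. An exponential loss persists in this class, although the base we obtain is smaller.

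\begin{theorem}[Tight Frames]\label{thm:frame}
There is an absolute constant $c>0$ such that, whenever $N\geq3$ and $2\leq I_1\leq\dots\leq I_N=J$, some nonzero $\mathcal A\in\R^{I_1\times\dots\times I_N}$ satisfies
\[
\sum_sw_s|\langle\mathcal A,\mathcal E_s\rangle|\geq\frac c{N^4J^2\ln^2J}\prod_{j=1}^N\sqrt{\frac{I_j+2}3}\ \|\mathcal A\|_\ast
\]
for every rank one tight frame.
\end{theorem}

\begin{proof}
Put
\[
\kappa=\prod_j\frac{3I_j}{I_j+2},\qquad D=\ln16+NJ\ln(3NV^3),\qquad r=\lceil2048\,\kappa D^3\rceil.
\]
Since $D=O(N^2J\ln J)$, it suffices to obtain the factor $c\sqrt{V/\kappa}/D^2$. If $r>V$, a rank one tensor does this. So assume that $r\leq V$.

Let $\mathcal A=\sum_{a=1}^r\epsilon_a\mathcal U_a$, with independent random signs $\epsilon_a$ and products $\mathcal U_a$ of independent uniform unit vectors. Then $\|\mathcal A\|_\ast\leq r$. For a unit rank one tensor $\mathcal E$, define
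\[
Q(\mathcal E)=\frac Vr\sum_a\langle\mathcal U_a,\mathcal E\rangle^2,\qquad Z(\mathcal E)=\frac Vr\langle\mathcal A,\mathcal E\rangle^2.
\]
The variables $V\langle\mathcal U_a,\mathcal E\rangle^2$ are nonnegative, with mean $1$ and second moment $\kappa$. The lower tail inequality for such sums \cite{maurer} gives $\Prob(Q<1-t)\leq e^{-rt^2/(2\kappa)}$, which is at most $e^{-D}$ for $t=1/(32D)$. Hoeffding's inequality for the signs gives $\Prob(Z>2DQ)\leq2e^{-D}$.

By (F1), the unit rank one tensors have a $V^{-3}$-net, for $\|\cdot\|_{\HS}$, with at most $e^D/16$ points. Both estimates hold on the whole net with probability at least $13/16$. Also, $\|\mathcal A\|_{\HS}^2$ has mean $r$ and variance $2r(r-1)/V\leq2r$, so it is at least $r/2$ except with probability at most $8/r$. Fix an outcome with all these properties. On unit tensors, $Q$ and $Z$ are Lipschitz with constants $2V$ and $2V^2$. As $V\geq2048D$, every unit rank one tensor satisfies
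\[
Q\geq1-\frac1{16D},\qquad Z\leq2DQ+1\leq3D+2D\Big(Q-1+\frac1{16D}\Big).
\]

Given a tight frame, average over its elements with the weights $w_s/V$, whose sum is one. The average of $Q$ is $1$, and that of $Z$ is $\|\mathcal A\|_{\HS}^2/r\geq1/2$. The last term in the display is nonnegative and has average $1/8$. Hence $\min\{Z,3D\}$ has average at least $3/8$, and $\sqrt Z$ has average at least $3/(8\sqrt{3D})\geq1/(5\sqrt D)$. Therefore
\[
\sum_sw_s|\langle\mathcal A,\mathcal E_s\rangle|\geq\frac{\sqrt{rV}}{5\sqrt D}\geq\frac15\sqrt{\frac V{rD}}\ \|\mathcal A\|_\ast\geq\frac{c\sqrt{V/\kappa}}{D^2}\,\|\mathcal A\|_\ast.\qedhere
\]
\end{proof}

For fixed $n$ and $N\to\infty$, the optimal loss per mode for tight frames thus lies between $\sqrt{(n+2)/3}$ and $\lambda(n)$. We do not know its exact value. Our lower bounds also leave open the case of orthogonal decompositions in the sense of Kolda \cite{kolda} whose terms cannot be completed to a rank one tight frame.

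\begin{thebibliography}{99}
\bibitem{batselier} K.~Batselier, H.~Liu and N.~Wong, A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms, SIAM J. Matrix Anal. Appl. 36 (2015), 1315--1337.
\bibitem{bennett} C.~H.~Bennett, D.~P.~DiVincenzo, C.~A.~Fuchs, T.~Mor, E.~Rains, P.~W.~Shor, J.~A.~Smolin and W.~K.~Wootters, Quantum nonlocality without entanglement, Phys. Rev. A 59 (1999), 1070--1091.
\bibitem{bernasconi-malavolta} M.~Bernasconi and G.~Malavolta, Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability, arXiv:2610.03637.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{burkholder} D.~L.~Burkholder, A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, Ann. Probab. 9 (1981), 997--1011.
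\bibitem{chen-li} B.~Chen and Z.~Li, On the tensor spectral $p$-norm and its dual norm via partitions, Comput. Optim. Appl. 75 (2020), 609--628.
\bibitem{chen-zhang-jiang} R.~Chen, N.~Zhang and B.~Jiang, Tensor nuclear norm minimization with linear constraints, arXiv:2609.33219.
\bibitem{friedland-lim} S.~Friedland and L.-H.~Lim, Nuclear norm of higher-order tensors, Math. Comp. 87 (2018), 1255--1281.
\bibitem{grunbaum} B.~Gr\"unbaum, Projection constants, Trans. Amer. Math. Soc. 95 (1960), 451--465.
\bibitem{he-hu-jiang-li} S.~He, H.~Hu, B.~Jiang and Z.~Li, Approximating tensor norms via sphere covering: bridging the gap between primal and dual, SIAM J. Optim. 33 (2023), 2062--2088.
\bibitem{hu} S.~Hu, Relations of the nuclear norm of a tensor and its matrix flattenings, Linear Algebra Appl. 478 (2015), 188--199.
\bibitem{kashin} B.~S.~Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334--351.
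\bibitem{kolda} T.~G.~Kolda, Orthogonal tensor decompositions, SIAM J. Matrix Anal. Appl. 23 (2001), 243--255.
\bibitem{kong-li-wang} X.~Kong, J.~Li and X.~Wang, New estimations on the upper bounds for the nuclear norm of a tensor, J. Inequal. Appl. 2018, Article 282.
\bibitem{ledoux-talagrand} M.~Ledoux and M.~Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{li} Z.~Li, Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions, SIAM J. Matrix Anal. Appl. 37 (2016), 1440--1452.
\bibitem{maurer} A.~Maurer, A bound on the deviation probability for sums of non-negative random variables, J. Inequal. Pure Appl. Math. 4 (2003), Article 15.
\bibitem{rutovitz} D.~Rutovitz, Some parameters associated with finite-dimensional Banach spaces, J. London Math. Soc. 40 (1965), 241--255.
\bibitem{tang-han-zhang} R.~Tang, Y.~Han and A.~R.~Zhang, From reverse detection--estimation gaps to computational lower bounds for norm approximation, arXiv:2604.00966.
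\end{thebibliography}

\end{document}
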